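# The size of algebraic test sets for random integer programs with a fixed number of objectives and inequality constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiple objective programming; Algebraic test sets; Gröbner bases; ε-constraint method; Knapsack problems; Smoothed analysis

## Abstract

The ε-constraint method can be run with a Gröbner basis in place of a solver, and the size of that basis then becomes its main limitation. We bound this size for integer programs with $n$ variables and a fixed number of objectives and inequality constraints. The columns are independent random vectors in a cube, with bounded densities, rounded to finite precision.

When the variables have no upper bounds, a minimal test set has polynomial size and can be computed in polynomial time, with high probability and for every precision. For two objectives, the Pareto frontier can then be listed with polynomial delay, for all right-hand sides with a bounded relaxation.

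When the variables have upper bounds, as in the 0–1 case, and the rounding grid is polynomially fine, the reduced Gröbner basis has $\exp(O(n^{1/3}))$ elements with high probability, each involving $O(n^{1/3})$ variables. Both orders are attained when the columns share a fixed density under which the objective conflicts with some constraint. The exponent $1/3$ is thus the same for all such densities and for every fixed number of objectives and constraints.

## 1. Introduction

A decision maker who faces conflicting objectives often wants to see every non-dominated outcome. For integer programs, the ε-constraint method finds these outcomes by solving single-objective problems that differ only in their right-hand side (RHS). A *test set* serves all of these problems at once. It is a finite list of moves, one of which improves any feasible point that is not optimal. Minimal test sets go back to the neighborhood systems of Scarf (1986). They are identified with Gröbner bases of toric ideals in Conti and Traverso (1991) and Thomas (1995).

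In Hartillo-Hermoso, Jiménez-Tafur, and Ucha-Enríquez (2020), test sets are used to compute the Pareto frontier of a bi-objective program, and the same authors treat more objectives in a later note (2024). Their experiments on random knapsack problems show a sharp contrast. With unbounded variables, the test sets of uncorrelated instances are small, and 500 items can be handled. With binary variables, 30 items already produce tens of thousands of moves. The authors identify the size of the test set as the principal weakness of the approach.

General bounds do not account for these observations. The estimates in Sturmfels (1996) and in Eisenbrand, Hunkenschröder, and Klein (2018) control the norm of a move in terms of the coefficients. The number of moves can be exponential in the input size, both with and without upper bounds (see Section 4).

In Beier and Vöcking (2004), the expected number of Pareto optimal solutions of a randomly perturbed 0–1 knapsack problem is shown to be polynomial. This is extended to any fixed number of objectives in Röglin and Teng (2009), Moitra and O'Donnell (2012), and Brunsch and Röglin (2015). These results count solutions in a given box. They do not bound Gröbner bases, and we will see that for 0–1 problems the two quantities have different orders of growth. In Aliev, Henk, and Oertel (2017), random knapsacks are studied uniformly in the RHS, with regard to their integrality gap.

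In Gorski, Klamroth, and Ruzika (2011), it is shown that the efficient solutions of a knapsack problem need not be connected by elementary exchanges. Connectedness is studied experimentally in Liefooghe, Paquete, and Figueira (2013).

We prove that the contrast seen in the experiments holds in a broad random model. Let the total number $d$ of objectives and inequality constraints be fixed. Let the $n$ columns be independent, with densities at most $\phi$ on $[-1,1]^d$, and round them to multiples of $1/M$. Below, $C$ depends only on $d$.

1. **Unbounded variables (Theorem 3.1).** With probability at least $1-\delta$, a minimal test set has at most $(\phi n/\delta)^C$ elements, for any $M$, and can be found in polynomial time. In the bi-objective case, the Pareto frontier can then be listed with polynomial delay for every RHS with a bounded relaxation.
2. **Bounded variables (Theorem 3.2).** If $M\ge(\phi n)^C$, then with probability at least $1-1/n$ the reduced Gröbner basis has at most $\exp(C(\phi n)^{1/3})$ elements. Each has at most $C(\phi n)^{1/3}$ non-zero entries.
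3. **Sharpness (Theorem 3.3).** Suppose that $M\ge n$ and that the columns have a common fixed density under which the objective conflicts with some constraint. Then, with probability tending to one, there are $\exp(\Omega(n^{1/3}))$ elements, even after truncation to the 0–1 case.

To our knowledge, these are the first polynomial and subexponential bounds for the test sets of random programs in which both the number of variables and the size of the coefficients grow.

The second result is the hardest. It rests on an estimate about vector balancing: $k$ random vectors fail to split into two parts, one of which dominates the other, with probability at most about $(C\phi/k^2)^k$. Failure requires two coincidences, each costing a factor of about $1/k$ per vector. The vectors must lie close to a hyperplane, and their subset sums must leave holes along it. Multiplying by the $\binom nk$ possible supports gives $(C\phi n/k^3)^k$, which is the source of the exponent $1/3$.

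Section 2 fixes the notation and the random model, and Section 3 proves the theorems. Section 4 works out an example, Section 5 compares the theory with published experiments, and Section 6 concludes. The balancing estimate is proved in Appendix A.

## 2. Preliminaries

We fix $d\ge2$ and assume $n\ge2$. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line. We write $\|\cdot\|$ for the maximum norm, $y^+$ and $y^-$ for the positive and negative parts of $y$, and $[n]=\{1,\dots,n\}$. The notation $y'\sqsubseteq y$ means that each $y'_j$ lies between $0$ and $y_j$.

Let $V$ be a $d\times n$ matrix with entries in $\frac1M\mathbb Z\cap[-1,1]$, with rows $V_1,\dots,V_d$ and columns $v_1,\dots,v_n$. Any integer matrix takes this form after scaling. We consider the families

$$P(b):\qquad \max\{V_1x:\ V_ix\ge b_i\ (i=2,\dots,d),\ x\in\mathbb Z^n_{\ge0}\},$$

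$$P(b,u):\qquad \max\{V_1x:\ V_ix\ge b_i\ (i=2,\dots,d),\ x\le u,\ x\in\mathbb Z^n_{\ge0}\}.$$

The rows $V_2,\dots,V_d$ contain both the original constraints and the ε-constraints. For example, a knapsack problem with profits $c_1,c_2$ and weights $a$ has $d=3$ and rows $c_2,c_1,-a$.

Ties are broken as follows. We write $y\succ0$ if the first non-zero entry of $(Vy,y)$ is positive, and $x'\succ x$ if $x'-x\succ0$. A *test set* for a family is a set $T$ of integer vectors $t\succ0$ with the following property: if $x'\succ x$ are feasible for a problem of the family, then $x+t$ is feasible for that problem for some $t\in T$.

Define the *leading terms*

$$L(y)=\big(y^-,(V_2y)^-,\dots,(V_dy)^-\big),\qquad \hat L(y)=\big(y^+,L(y)\big).$$

**Lemma 2.1.** *A set $T$ of integer vectors $t\succ0$ is a test set for the family $P(b)$ if and only if, for every integer $y\succ0$, some $t\in T$ has $L(t)\le L(y)$. The same holds for the family $P(b,u)$ with $\hat L$ in place of $L$.*

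**Proof.** Let $x$ be feasible, with slacks $s_i=V_ix-b_i$. Then $x+y$ is feasible for $P(b)$ exactly when $L(y)\le(x,s)$, and for $P(b,u)$ exactly when $\hat L(y)\le(u-x,x,s)$. This proves sufficiency. For necessity, take $x=y^-$, $u=y^++y^-$ and $b_i=V_ix-(V_iy)^-$, which turn these inequalities into equalities. □

**Notation 1.** By Dickson's lemma, $L$ has finitely many minimal values on the integer vectors $y\succ0$. A minimal test set $\mathcal T$ for the family $P(b)$ contains one vector for each of them. After scaling the slacks by $M$, these values are the exponents of the minimal generators of the initial ideal. So, when the feasible regions are finite, $|\mathcal T|$ is the size of the reduced Gröbner basis of the program in standard form (Thomas, 1995).

Since $\hat L$ is injective, the family $P(b,u)$ has a unique minimal test set $\mathcal G$. It is the reduced Gröbner basis obtained when the bounds are written as equations $x_j+r_j=u_j$. By Lemma 2.1, it is also a test set for the family $P(b)$. Truncating it at $u\le\mathbf 1$, in the sense of Thomas and Weismantel (1997), leaves

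$$\mathcal G_{01}=\mathcal G\cap\{-1,0,1\}^n.$$

We also consider the bi-objective problem

$$\max\{(V_1x,V_2x):\ V_ix\ge b_i\ (i=3,\dots,d),\ x\in\mathbb Z^n_{\ge0}\},\tag{1}$$

with or without bounds $x\le u$. We always assume that it is feasible and that its linear relaxation is bounded. For each non-dominated point we choose the $\succ$-largest feasible solution with those objective values. We list these solutions as $x^1,\dots,x^N$, in increasing order of $V_1$.

Let $\succ'$ be defined like $\succ$, with the first two rows exchanged. Then $x^1$ is the $\succ'$-largest feasible point, and $x^{r+1}$ is the $\succ'$-largest feasible point with $V_1x>V_1x^r$. Let $\xi$ be the $\succ'$-largest point of the linear relaxation.

**Definition 2.1.** A *piece* of $y\in\mathbb R^n$ is an integer vector $y'\sqsubseteq y$, with $y'\ne y$, that satisfies one of the following conditions:

- (i) $V_iy'>\min\{0,V_iy\}$ for all $i\in[d]$;
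- (ii) $y'\neq0$ and $Vy'\sqsubseteq Vy$.

A vector without pieces is *unsplittable*. We denote by $\mathcal U$ the set of unsplittable integer vectors.

**Lemma 2.2.** *The elements of $\mathcal G$, the differences $x^{r+1}-x^r$ and the vector $\xi-x^1$ are unsplittable.*

**Proof.** Let $y\in\mathcal G$, so that $V_1y\ge0$. A piece $y'$ of type (i) has $y'\succ0$ and $\hat L(y')\le\hat L(y)$. For a piece of type (ii), one of $y'$ and $y-y'$ has these two properties. Both cases contradict the minimality of $\hat L(y)$.

For the other claims, note that if $x$ and $x+y$ lie in the relaxation of (1), then so does $x+y'$ for every piece $y'$ of $y$. For a piece of type (ii), so does $x+y-y'$.

Let $y=x^{r+1}-x^r$, so that $V_1y>0>V_2y$. No feasible $x$ has both $V_1x>V_1x^r$ and $V_2x>V_2x^{r+1}$. This excludes type (i). In type (ii), both $y'$ and $y''=y-y'$ are pieces, and we may assume $V_1y'>0$. The same observation gives $V_2y'=V_2y$, that is, $V_2y''=0$. Since $x^r$ is efficient, $V_1y''=0$ as well. Now $x^r+y''$ and $x^{r+1}-y''$ are feasible, so the choice of $x^r$ and $x^{r+1}$ forces both $y''\prec0$ and $y''\succ0$. This is impossible.

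Finally, let $y=\xi-x^1$, so that $V_2y\ge0$. A piece of type (i) would improve $V_2x^1$. For a piece of type (ii), either $x^1+y'\succ'x^1$ or $\xi-y'\succ'\xi$, and both are impossible. □

**The random model.** Let $\phi\ge1$. Let $\tilde v_1,\dots,\tilde v_n$ be independent random vectors in $[-1,1]^d$, each with a density bounded by $\phi$, and let $\tilde V$ be the matrix with these columns. We obtain $V$ by rounding every entry away from zero to a multiple of $1/M$, and we say that $V$ is *$\phi$-smooth of precision $M$*.

The densities may differ from column to column, and the entries of one column may be correlated. Thus the model covers random perturbations of an arbitrary matrix, in the spirit of Beier and Vöcking (2004). It also covers knapsack problems with correlated profits and weights, provided that their joint density is bounded.

## 3. Main results

We first bound the entries of unsplittable vectors.

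**Proposition 3.1.** *For $0<\delta<1$ there is an explicit integer $K_0\le(\phi n/\delta)^C$, independent of $M$, with the following property. If $V$ is $\phi$-smooth, then with probability at least $1-\delta$ every unsplittable $y\in\mathbb R^n$ has $\|y\|\le K_0$.*

**Proof.** We prove two deterministic bounds and then choose between them.

Suppose first that all square minors of $V$ have absolute value at least $\gamma\in(0,1]$. Then every $d\times d$ submatrix of $W=(V\mid -I)$ has an inverse of operator norm at most $\kappa=d!/\gamma$. Put $z=(y,Vy)\in\ker W$. Let $J$ index the $d$ largest of the numbers $|z_j|$, and let $\tau=\min_{j\in J}|z_j|$. From $Wz=0$ we get $\|z\|\le\kappa n\tau$.

Assume that $\tau>6d\kappa n$. We define $z'\in\ker W$ by prescribing its coordinates outside $J$. For $j\le n$, let $z'_j$ be $z_j/2$ rounded towards zero. For $j>n$, let $z'_j=z_j/2+d+1$. Then $|z'_j-z_j/2|\le(d+1)\kappa n$ for $j\in J$.

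Round the first $n$ coordinates of $z'$ to the nearest integers, and call the result $y'$. At most $d$ coordinates change, so $|V_iy'-z'_{n+i}|\le d/2$. If $n+i\notin J$, it follows that $V_iy'>V_iy/2\ge\min\{0,V_iy\}$. If $j\in J$, the $j$-th coordinate of $(y',Vy')$ is within $3d\kappa n<\tau/2$ of $z_j/2$, so it lies strictly between $0$ and $z_j$. Hence $y'$ is a piece of type (i). An unsplittable $y$ therefore satisfies

$$\|y\|\le6d\kappa^2n^2.\tag{2}$$

The second bound is the classical argument of Cook, Gerards, Schrijver, and Tardos (1986). The vector $(y,MVy)$ is a non-negative combination of at most $n$ integer circuits of $(MV\mid-I)$ that agree with it in sign. By Cramer's rule, their entries are at most $d!M^d$ in absolute value. A circuit with coefficient greater than one yields a piece of type (ii). So an unsplittable $y$ always satisfies

$$\|y\|\le n\,d!\,M^d.\tag{3}$$

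Now consider a square submatrix of $\tilde V$. The absolute value of its determinant is the product of the distances from each column to the span of the preceding ones. Each distance is at most $t\le1$ with probability at most $C\phi t$, and there are at most $Cn^d$ square submatrices. Take $t=c\delta/(\phi n^d)$ and $\gamma=t^d/2$. With probability at least $1-\delta$, all minors of $\tilde V$ have absolute value at least $2\gamma$.

Rounding changes a minor by at most $d\cdot d!/M$. If $M\ge d\cdot d!/\gamma$ we apply (2), and otherwise we apply (3). □

Next we count the solutions in a box that are efficient with respect to all $d$ rows. Fix an integer $K\ge1$. For $S\subseteq[n]$, let $X_S$ be the set of vectors of $\{0,\dots,K\}^n$ supported in $S$. Say that $x'$ *beats* $x$ if $Vx'\ge Vx$ and $x'\succ x$. Let $\mathcal E_S$ consist of the elements of $X_S$ that are beaten by no element of $X_S$. Distinct elements of $\mathcal E_S$ have distinct images under $V$, and

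$$\mathcal E_S\subseteq\mathcal E_{S\setminus\{j\}}+\{0,\dots,K\}e_j\qquad(j\in S).\tag{4}$$

This inclusion is the basis of the algorithm of Nemhauser and Ullmann (1969).

For independent real entries, the next estimate follows from Brunsch and Röglin (2015). We give a short proof that allows rounding and correlation within a column. The use of a grid of small cells follows Röglin and Teng (2009) and its successors.

**Proposition 3.2.** *If $V$ is $\phi$-smooth, of any precision, then $\mathbb E|\mathcal E_S|^2\le(\phi nK)^C$ for every $S\subseteq[n]$.*

**Proof.** Divide $\mathbb R^d$ into a grid of half-open cubes of side $h\le1$. Two cells that differ by a positive multiple of $\mathbf 1$ cannot both meet $V\mathcal E_S$. So this set meets at most $q=d(4nK/h)^{d-1}$ cells. Let $\Pi_S$ be the number of ordered pairs $x\ne x'$ in $\mathcal E_S$ whose images share a cell. By the Cauchy–Schwarz inequality,

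$$|\mathcal E_S|^2\le q\,(|\mathcal E_S|+\Pi_S).$$

If $h<1/M$, then $\Pi_S=0$. Otherwise, consider the pairs with $x_j\ne x'_j$ for a given $j$. By (4), their restrictions to $S\setminus\{j\}$ belong to $\mathcal E_{S\setminus\{j\}}$, which is independent of $\tilde v_j$. Fix the other columns, the two restrictions and the values $x_j,x'_j$. Sharing a cell then confines $v_j$ to a cube of side $2h$, and hence $\tilde v_j$ to a cube of side $4h$.

Put $\sigma=\max_S\mathbb E|\mathcal E_S|^2$, which is finite. In both cases we obtain $\mathbb E\,\Pi_S\le n(K+1)^2\phi(4h)^d\sigma$, and so

$$\sigma\le q\sqrt\sigma+q\,n(K+1)^2\phi(4h)^d\,\sigma.$$

The coefficient of $\sigma$ on the right is proportional to $h$. Choose $h$ so that it equals $1/2$. Then $1\le1/h\le(\phi nK)^C$ and $\sigma\le4q^2$. □

**Theorem 3.1.** *Let $V$ be $\phi$-smooth of any precision $M$, and let $0<\delta<1$. With probability at least $1-\delta$, the following statements hold. The algorithms receive $\phi$ and $\delta$ as part of their input.*

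1. *Every minimal test set $\mathcal T$ for the family $P(b)$ satisfies $|\mathcal T|\le(\phi n/\delta)^C$. One can be computed in time polynomial in $\phi$, $n$, $1/\delta$ and $\log M$.*
2. *Consider problem (1) without upper bounds. For every rational $b$ for which it is feasible and has a bounded relaxation, Algorithm 1 below lists $x^1,\dots,x^N$. Its delay is polynomial in the same parameters and the encoding length of $b$.*

**Proof.** Take $K_0$ from Proposition 3.1 with $\delta/2$ in place of $\delta$. Put $K=2K_0$ and $\mathcal E=\mathcal E_{[n]}$. By Propositions 3.1 and 3.2 and Markov's inequality, with probability at least $1-\delta$ all unsplittable vectors have norm at most $K_0$ and

$$\sum_{j=1}^n|\mathcal E_{[j]}|^2\le(\phi n/\delta)^C.$$

Assume this. By (4), the sets $\mathcal E_{[1]},\dots,\mathcal E_{[n]}$ can be computed in turn in polynomial time, by forming the candidates and discarding those that are beaten.

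1) Each minimal value of $L$ is attained at some $y\in\mathcal G$. By Lemma 2.2, both $y^+$ and $y^-$ lie in $X_{[n]}$.

If $y_j<0$, then $x=y^--e_j$ belongs to $\mathcal E$. Indeed, if $x''$ beat $x$, we would have $x''-x\succ0$ and $L(x''-x)\le(x,0)$, against the minimality of $L(y)$.

Choose $x'\in\mathcal E$ that equals or beats $y^+$. Then $t=x'-y^-$ satisfies $t\succ0$ and $L(t)\le L(y)$. Hence every minimal value of $L$ is attained by a vector $t\succ0$ in

$$\mathcal E\ \cup\ \{x'-x-e_j:\ x,x'\in\mathcal E,\ j\in[n]\}.$$

This set has at most $(n+1)|\mathcal E|^2$ elements. Comparing leading terms extracts a minimal test set from it.

2) If $z\in X_{[n]}$ and $z\le x^r$, then $z\in\mathcal E$. Otherwise some $z'$ beats $z$, and the feasible point $x^r-z+z'$ beats $x^r$, which is impossible.

By Lemma 2.2, this applies to the positive and negative parts of $x^{r+1}-x^r$. Therefore $x^{r+1}\in x^r+\mathcal E-\mathcal E$. It also applies to $x^1-a$, where $a=(\lfloor\xi\rfloor-K_0\mathbf 1)^+$, because $\|\xi-x^1\|\le K_0$. Therefore $x^1\in a+\mathcal E$.

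The description of the $x^r$ in terms of $\succ'$ now shows that Algorithm 1 is correct. The point $\xi$ is found by linear programming, and each iteration examines at most $|\mathcal E|^2$ points. □

**Algorithm 1.** Pareto frontier of problem (1) without upper bounds.

1. Compute $\mathcal E$ by means of (4). This step does not depend on $b$.
2. Compute $\xi$ and $a=(\lfloor\xi\rfloor-K_0\mathbf 1)^+$.
3. Let $x$ be the $\succ'$-largest feasible point of $a+\mathcal E$, and output it.
4. While $x+\mathcal E-\mathcal E$ contains a feasible point with a larger value of $V_1$, replace $x$ by the $\succ'$-largest such point and output it.

We turn to bounded variables. The proof above exchanged $y^+$ for an efficient solution. This is no longer allowed, because the bounds may make that solution unavailable. Instead we use the following observation: a vector $y$ has a piece whenever it can be cut into two non-zero parts, one of which exceeds the other in all $d$ rows.

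**Definition 3.1.** Let $K\ge1$ be an integer, let $w\in\{1,\dots,K\}^k$, and put $h=1/(kK)$. A tuple $(v_1,\dots,v_k)$ of vectors of $[-1,1]^d$ is *$w$-obstructed* if at most one integer vector $z$ with $0\le z\le w$ satisfies

$$\sum_{j=1}^k\Big(z_j-\frac{w_j}2\Big)v_j\ \ge\ h\mathbf 1 .$$

**Proposition 3.3.** *The set of $w$-obstructed tuples has volume in $\mathbb R^{dk}$ at most*

$$e^{C\log^3(2kK)}\Big(\frac{C}{k^2}\Big)^k\prod_{j=1}^kw_j^{-3/2}.$$

The proof is given in Appendix A.

**Theorem 3.2.** *There is a constant $C=C(d)$ with the following property. Let $V$ be $\phi$-smooth of precision $M\ge(\phi n)^C$. With probability at least $1-1/n$,*

$$|\mathcal G|\le|\mathcal U|\le\exp\big(C(\phi n)^{1/3}\big),$$

*and every element of $\mathcal U$ has at most $C(\phi n)^{1/3}$ non-zero entries. For the truncated basis, the condition $M\ge n^2$ already implies $\mathbb E|\mathcal G_{01}|\le\exp(C(\phi n)^{1/3})$.*

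**Proof.** Let $K\ge1$ be an integer with $M\ge(nK)^2$. Fix an integer vector $y$ with $\|y\|\le K$ and with $k\ge1$ non-zero entries, and let $w$ list their absolute values.

Suppose that the tuple of vectors $\operatorname{sign}(y_j)\tilde v_j$, for $y_j\ne0$, is not $w$-obstructed. Then there are two integer vectors $y'\sqsubseteq y$ with $\tilde V(y'-y/2)\ge h\mathbf 1$, and we choose one that differs from $y$. Replacing $\tilde V$ by $V$ changes each coordinate by at most $kK/(2M)\le h/2$. Hence $V_iy'>V_iy/2\ge\min\{0,V_iy\}$ for all $i$, and $y'$ is a piece of $y$.

The joint density of the tuple is at most $\phi^k$. So $\Pr(y\in\mathcal U)$ is at most $\phi^k$ times the bound of Proposition 3.3. Let $N_k$ count the elements of $\mathcal U$ with $k$ non-zero entries and norm at most $K$. We sum over supports, signs and multiplicities. Since $\sum_{w\ge1}w^{-3/2}$ converges and $\binom nk\le(en/k)^k$, we obtain

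$$\mathbb E N_k\le e^{C\log^3(2nK)}\Big(\frac{C_1\phi n}{k^3}\Big)^k,\tag{5}$$

where $C_1$ depends only on $d$. The last factor is at most $\exp(3(C_1\phi n)^{1/3})$ for every $k$. It is at most $e^{-k}$ when $k\ge(eC_1\phi n)^{1/3}$.

Taking $K=1$ and summing (5) over $k$ proves the claim on $\mathcal G_{01}$.

For the other claims, take $K=K_0$ from Proposition 3.1 with $\delta=1/(3n)$. The hypothesis on $M$ ensures that $M\ge(nK)^2$, and we have $\log^3(2nK)\le C(\phi n)^{1/3}$. By Proposition 3.1, inequality (5) and Markov's inequality, each of the following events has probability at most $1/(3n)$ when $C$ is large:

- some element of $\mathcal U$ has norm greater than $K$;
- $1+\sum_kN_k>\exp(C(\phi n)^{1/3})$;
- $N_k>0$ for some $k>C(\phi n)^{1/3}$.

Finally, $\mathcal G\subseteq\mathcal U$ by Lemma 2.2. □

We call a density on $[-1,1]^d$ *conflicting* if, for some $i\ge2$, the first and the $i$-th coordinates have opposite signs with positive probability. This holds for every knapsack problem with positive profits and weights.

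**Theorem 3.3.** *Let the vectors $\tilde v_j$ have a common conflicting density $f$ that does not depend on $n$, and let $M\ge n$. There is $c_f>0$ such that, with probability tending to one, $\mathcal G_{01}$ contains at least $\exp(c_fn^{1/3})$ vectors, each with at least $c_fn^{1/3}$ non-zero entries.*

**Proof.** Let $i$ be as in the definition. An integer vector $y$ belongs to $\mathcal G$ if it has the following property:

$(*)$ $V_1y>0>V_iy$, and every integer $y'\sqsubseteq y$ with $y'\notin\{0,y\}$ and $V_1y'\ge0$ satisfies $V_iy'<V_iy$.

The joint density of the first and $i$-th coordinates is positive at some Lebesgue point $(p,-q)$ with $pq>0$. Property $(*)$ is unchanged when $(V,y)$ is replaced by $(-V,-y)$, so we may assume $p,q>0$.

Put $k=\lfloor\alpha n^{1/3}\rfloor$ and $\eta=\min\{p,q\}/(20k)$, where $\alpha>0$ depends on $f$. Consider the squares

$$A=(p,-q)+[-3\eta,-2\eta]\times[2\eta,3\eta],\qquad B=(p,-q)+[2\eta,3\eta]\times[-3\eta,-2\eta].$$

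By Lebesgue's differentiation theorem, for large $n$ each square has probability at least a constant times $\eta^2$, where the constant depends only on $f$. If $\alpha$ is small, each square therefore receives at least $4k$ columns in expectation. By Chernoff's bound, both receive at least $2k$ columns with probability at least $1-2e^{-k/2}$. For large $n$ we also have $1/M\le\eta$.

Let $y$ equal $+1$ on $k$ columns from $A$, $-1$ on $k-1$ columns from $B$, and $0$ elsewhere. If $y'\sqsubseteq y$ is an integer vector with coordinate sum $\ell$, then

$$V_1y'=\ell p-\theta_1(y'),\qquad V_iy'=-\ell q+\theta_2(y').$$

Here $\theta_1(y')$ and $\theta_2(y')$ are sums, over the support of $y'$, of fixed numbers in $[\eta,4\eta]$. Both are smaller than $\min\{p,q\}/2$.

For $y'=y$ we have $\ell=1$, so $V_1y>0>V_iy$. If $y'\ne0$ and $V_1y'\ge0$, then $\ell\ge1$. If moreover $y'\ne y$, then

$$V_iy'\le-q+\theta_2(y')<-q+\theta_2(y)=V_iy.$$

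So $(*)$ holds. There are at least $\binom{2k}k\ge2^k$ choices of $y$, each with $2k-1$ non-zero entries. □

**Corollary 3.3.1.** *Let the vectors $\tilde v_j$ have a common bounded conflicting density that does not depend on $n$, and let $M\ge n^C$ for a sufficiently large $C=C(d)$. With probability tending to one, the following statements hold, with constants that depend on the density.*

1. *Both $\mathcal G$ and $\mathcal G_{01}$ have $\exp(\Theta(n^{1/3}))$ elements.*
2. *Let $k$ be the least integer such that, in every problem $P(b,u)$, every feasible point that is not $\succ$-optimal can be improved by changing at most $k$ variables. Then $k=\Theta(n^{1/3})$.*
3. *For all $b$ and $u$, consecutive efficient solutions $x^r,x^{r+1}$ of problem (1) differ in $O(n^{1/3})$ variables.*

**Proof.** By Lemma 2.1, the integer $k$ in the second statement is the largest support size in $\mathcal G$. All three claims now follow from Theorems 3.2 and 3.3 and Lemma 2.2. □

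**Remark 1.** The conflict hypothesis is necessary. Without it, the entries of each column almost surely have a common sign, and $\mathcal G$ consists of the $n$ vectors $\pm e_j$ with positive image.

**Remark 2.** The lower bound concerns test sets that are valid for all $u\in\{0,1\}^n$, as Gröbner bases and their truncations $\mathcal G_{01}$ are. It says nothing about a set of moves designed only for $u=\mathbf 1$.

## 4. A working example

A small family shows why randomness is needed. Consider a knapsack problem with two items, with profits $c=(H,H+1)$ and weights $a=(H,H+2)$, where $H\ge2$ is an integer. Here $V$ has rows $c$ and $-a$, divided by $M=H+2$. We omit this scaling below.

For each integer $t$ with $0\le t<H/2$, the move $y=(t+1,-t)$ gains $H-t$ units of profit and needs $H-2t$ units of free capacity. Suppose that $y'\succ0$ and $L(y')\le L(y)$, and put $\ell=y'_1+y'_2$. Then $-t\le y'_2\le\ell$ and $cy'=H\ell+y'_2\ge0$. Since $y'\ne0$, this forces $\ell\ge1$. Hence

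$$ay'=H\ell+2y'_2\ge H-2t,$$

with equality only for $y'=y$. Every test set thus contains all these moves. Its size is at least $H/2$, which is exponential in the encoding length.

This behaviour is fragile. Lower the second profit to $H-1$. Then $(1,-1)$ is an improving move at every point that uses the second item. Moreover, any $y\succ0$ with $y_2\ge0$ needs at least $H$ units of capacity. Thus $\{(1,0),(1,-1)\}$ is a test set.

For the binary case, return to the original profits. Take $k$ copies of each item, so that $n=2k$, and let $H>2k$. The same calculation shows that every move that inserts $t+1$ copies of the first item and removes $t$ copies of the second belongs to $\mathcal G_{01}$. Therefore

$$|\mathcal G_{01}|\ge\sum_t\binom k{t+1}\binom kt=\binom{2k}{k-1}=2^{\,n-O(\log n)}.$$

The proof of Theorem 3.3 finds an approximate copy of this instance, of size about $n^{1/3}$, among $n$ random items. Theorem 3.2 shows that, with high probability, all other configurations together do not change the order of $\log|\mathcal G|$.

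## 5. Comparison with computational experiments

We have not run new experiments. The first row below reproduces the average test-set sizes for the bi-objective 0–1 knapsack problem from Table 3 of Hartillo-Hermoso et al. (2020). The last row gives the increase of the logarithm of the size from the previous column, divided by the increase of $n^{1/3}$.

| $n$ | 10 | 15 | 20 | 25 | 30 |
|---|---|---|---|---|---|
| Average size | 167.95 | 1032.85 | 3621.35 | 10556 | 27381.5 |
| Natural logarithm | 5.12 | 6.94 | 8.19 | 9.26 | 10.22 |
| Slope against $n^{1/3}$ | | 5.83 | 5.05 | 5.10 | 5.20 |

The slope is nearly constant, which is consistent with Corollary 3.3.1. For unbounded variables, their Table 1 reports an average of about 104 moves for 50 uncorrelated items, and about 7281 when profits and weights are correlated. This agrees qualitatively with Theorem 3.1, where stronger correlation means a larger $\phi$. These instances are too small to confirm an asymptotic law, and the comparison is only illustrative.

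## 6. Conclusions

We have studied test sets of random integer programs with a fixed number of objectives and inequality constraints. Without upper bounds, they have polynomial size with high probability, and one polynomial preprocessing step serves all right-hand sides. With upper bounds, a fixed bounded conflicting density and polynomially fine precision, the reduced Gröbner basis has $\exp(\Theta(n^{1/3}))$ elements with high probability. The difficulty observed for binary knapsack problems is therefore intrinsic to Gröbner bases and survives truncation at the bounds. It is nevertheless far milder than in the worst case.

Several questions remain. Theorem 3.1 is a tail bound, and we have not shown that the expectation of $|\mathcal T|$ is polynomial. We do not know whether $n^{-1/3}\log|\mathcal G|$ converges. Equality constraints, and a number of rows that grows with $n$, lie outside our model.

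## Appendix A. On the volume of the set of obstructed tuples

We put $m=d-1$, $Q=[-1,1]^m$ and $R=d+3$. We first show that the subset sums of random vectors of $Q$ are extremely unlikely to leave holes. Then we deduce Proposition 3.3.

Following the measure of a neighborhood of the subset sums, one vector at a time, is the method of Lueker (1998); see Becchetti et al. (2022) for the problem in higher dimension. Measuring growth by a subadditive function of the added vector goes back to Erdős and Heilbronn (1964). We need a failure probability of order $s^{-s}$ for $s$ vectors, together with a gain from their multiplicities.

Fix an integer $w\ge1$ and let $g(x)=\exp(-\|x\|/(100w))$. For a compact set $B\subset\mathbb R^m$ of positive volume and $v\in Q$, define

$$\Phi(B)=\max_a\int_Bg(x-a)\,dx,\qquad\mu(B)=\max_a\operatorname{vol}\big(B\cap(a+Q)\big),\qquad B_v=B+\{0,v,\dots,wv\}.$$

The function $\Phi$ is monotone and translation invariant, and $\mu(B)/2\le\Phi(B)\le Cw^m$.

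**Lemma A.1.** *There is $\mu_0>0$, depending only on $d$, such that if $\mu(B)\le\mu_0$ and $0<t\le t_0=1/48$, then*

$$\operatorname{vol}\{v\in Q:\ \Phi(B_v)\le(1+t)\Phi(B)\}\le Ct\min\{1/w,\Phi(B)\}.$$

**Proof.** Call this set $S$. Translate $B$ so that the maximum defining $\Phi(B)$ is attained at $a=0$. Let $\nu$ be the measure with density $g/\Phi(B)$, so that $\nu(B)=1$. A translation of norm at most $2w$ changes $g$ by a factor between $e^{-0.02}$ and $e^{0.02}$. The function

$$D(v)=\max_{l\in\mathbb Z,\ |l|\le w}\nu\big(B\,\triangle\,(B+lv)\big)$$

is continuous, and $D(0)=0$.

*Step 1: the elements of $S$ barely change $D$.* Let $v\in S$ and $|l|\le w$. The set $B_v$ contains a translate of $B\cup(B+lv)$, so $\nu((B+lv)\setminus B)\le t$. The set $B\setminus(B+lv)$ is the translate of $(B-lv)\setminus B$ by $lv$, so its measure is at most $2t$. Thus $D(v)\le3t$. By the triangle inequality for symmetric differences,

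$$|D(p+v)-D(p)|\le2D(v)\le6t\qquad(p\in Q,\ v\in S).\tag{A.1}$$

*Step 2: $D$ is rarely small.* Let $H=\{v\in2Q:\ D(v)\le1/4\}$. We claim that, if $\mu_0$ is small,

$$\operatorname{vol}H\le C\min\{\mu(B),1/w\}.\tag{A.2}$$

Let $f=1_B\sqrt{g/\Phi(B)}$, which has $L^2$ norm one, and let $A(x)=\int f(z)f(z-x)\,dz$. For $\|x\|\le2w$, the number $A(x)$ is within a factor $e^{0.01}$ of $\nu(B\cap(B+x))$. Hence

$$A(lv)\ge0.7\quad(v\in H,\ |l|\le w),\qquad\qquad\int_{2Q}A\le C\mu(B),$$

where the second inequality follows from Fubini's theorem. Taking $l=1$ gives $\operatorname{vol}H\le C\mu(B)$.

For the other bound, write $A(x)=\int e^{2\pi\mathrm i\omega\cdot x}|\hat f(\omega)|^2\,d\omega$. The function $\prod_i(1-|x_i|)^+$ has a non-negative Fourier transform, which is at least $c$ for $\|\omega\|\le1/2$. Integrating $A$ against this function gives

$$\int_{\|\omega\|\le1/2}|\hat f|^2\le C\mu(B)\le0.2 .$$

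Let $F(\theta)=\big|w^{-1}\sum_{l=0}^{w-1}e^{2\pi\mathrm il\theta}\big|^2$. This function has period one, values in $[0,1]$ and mean $1/w$. For $v\in H$,

$$\int F(\omega\cdot v)|\hat f(\omega)|^2\,d\omega=w^{-2}\sum_{l,l'=0}^{w-1}A\big((l-l')v\big)\ge0.7 .$$

So the region $\|\omega\|>1/2$ contributes at least $1/2$ to this integral. For each $\omega$ in that region we have $\int_{2Q}F(\omega\cdot v)\,dv\le C/w$, as one sees by integrating first along a coordinate with $|\omega_i|>1/2$. Integrating over $v\in H$ gives $\operatorname{vol}H\le C/w$. This proves (A.2).

*Step 3: packing.* If $\mu_0$ is small, then $\operatorname{vol}H<\operatorname{vol}Q$, so $D$ exceeds $1/4$ somewhere in $Q$. By continuity, there are points $p_l\in Q$ with $D(p_l)=13lt$ for all integers $0\le l\le1/(104t)$. By (A.1), the sets $p_l+S$ are pairwise disjoint and contained in $H$. Therefore $\operatorname{vol}S\le104\,t\operatorname{vol}H$. The lemma follows from (A.2) and $\mu(B)\le2\Phi(B)$. □

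**Lemma A.2.** *If $\ell$ is sufficiently large in terms of $d$, then the sum of any $\ell$ compact sets $B_1,\dots,B_\ell$ with $\mu(B_i)>\mu_0$ contains a translate of $RQ$.*

**Proof.** We follow the usual proof of the local limit theorem. Take a uniform random point of a set $B_i\cap(a_i+Q)$ of volume greater than $\mu_0$, and subtract its mean. Call the result $X_i$, with the $X_i$ independent, and let $\chi_i(\omega)=\mathbb Ee^{\mathrm i\omega\cdot X_i}$.

If $X_i'$ is an independent copy of $X_i$, then $X_i-X'_i$ has density at most $1/\mu_0$ on $2Q$, and

$$1-|\chi_i(\omega)|^2=\mathbb E\big[1-\cos(\omega\cdot(X_i-X'_i))\big].$$

For $\omega\ne0$ and $0<\eta<1$, the points $x\in2Q$ for which $\omega\cdot x$ is within $\eta\min\{1,\|\omega\|\}$ of $2\pi\mathbb Z$ form a set of volume at most $C\eta$. Taking $\eta$ to be a small constant gives

$$|\chi_i(\omega)|\le\exp\big(-c\min\{1,\|\omega\|^2\}\big).$$

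Since $X_i$ is bounded and centered, we also have $|\chi_i(\omega)|\ge1-C\|\omega\|^2$ and $|\arg\chi_i(\omega)|\le C\|\omega\|^3$ for $\|\omega\|\le c$.

The sum of the $X_i$ has the continuous density $(2\pi)^{-m}\int e^{-\mathrm i\omega\cdot x}\prod_i\chi_i(\omega)\,d\omega$. Let $x\in RQ$.

On the region $\|\omega\|\le\ell^{-2/5}$, the integrand has argument $O(\ell^{-1/5})$. Its modulus is at least $c$ when $\|\omega\|\le\ell^{-1/2}$. So, for large $\ell$, this region contributes at least $c\ell^{-m/2}$ to the real part of the integral.

The remaining region contributes at most $\exp(-c(\ell-2)\ell^{-4/5})\int|\chi_1\chi_2|$ in absolute value, and $\int|\chi_1\chi_2|\le C$ by Plancherel's theorem.

Thus, for large $\ell$, the density is positive on $RQ$. Its support is contained in a translate of $B_1+\dots+B_\ell$. □

Let $0<h\le1$. We say that vectors $v_1,\dots,v_s\in Q$ with multiplicities $w_1,\dots,w_s$ are *$h$-filling* if the set

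$$\Big\{\sum_jz_jv_j:\ z_j\in\{0,\dots,w_j\}\Big\}+hQ$$

contains a translate of $RQ$.

**Lemma A.3.** *Let $s\ge1$, $1\le w_j\le K$ and $\Lambda=\log(2sK/h)$. The tuples of $Q^s$ that are not $h$-filling have volume at most*

$$e^{C\Lambda^3}\Big(\frac Cs\Big)^s\prod_{j=1}^sw_j^{-1/2}.$$

**Proof.** Since $\operatorname{vol}Q^s=2^{ms}$, it suffices to bound the corresponding probability for independent uniform $v_j\in Q$.

*Equal multiplicities.* Suppose that all $w_j$ equal $w$. Fix $\ell$ as in Lemma A.2, large enough that $(2/\ell)^m\le\mu_0$.

We maintain a set $B$, initially $(h/\ell)Q$. At step $j$ we replace $B$ by $B_{v_j}$. If then $\mu(B)>\mu_0$, we store $B$ and start a new *round* from $(h/\ell)Q$. Thus Lemma A.1 applies at every step. If $\ell$ sets are stored, the tuple is $h$-filling by Lemma A.2. So a tuple that is not $h$-filling produces at most $\ell$ rounds.

Let $B$ be the set before step $j$. Call the step *big* if $\Phi(B_{v_j})>(1+t_0)\Phi(B)$, and put

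$$\Delta_j=\log\frac{1+w\Phi(B_{v_j})}{1+w\Phi(B)}\ \ge0 .$$

Within a round, $\Phi$ is non-decreasing and stays between $ch^m$ and $Cw^m$. Hence, for a tuple that is not $h$-filling,

$$\#\{\text{big steps}\}\le C\Lambda,\qquad\sum_j\Delta_j\le C\log(2w).\tag{A.3}$$

If $\Phi(B_{v_j})=(1+t)\Phi(B)$ with $t\le t_0$, then $\Delta_j\ge\frac t4\min\{1,w\Phi(B)\}$. Lemma A.1 therefore gives

$$\Pr\big(\text{step $j$ is not big and }\Delta_j\le x\ \big|\ v_1,\dots,v_{j-1}\big)\le Cx/w\qquad(x>0).$$

Put $\theta=s/\log(2w)$, so that $1\le\theta w\le2sw$. Let $Y_j=1/(\theta w)$ if step $j$ is big, and $Y_j=e^{-\theta\Delta_j}$ otherwise. Then

$$\mathbb E(Y_j\mid v_1,\dots,v_{j-1})\le\frac1{\theta w}+\int_0^\infty\theta e^{-\theta x}\,\frac{Cx}w\,dx\le\frac C{\theta w}.$$

It follows that $\mathbb E\prod_jY_j\le(C/(\theta w))^s$. On the other hand, (A.3) implies $\prod_jY_j\ge e^{-Cs}(2sw)^{-C\Lambda}$. By Markov's inequality, the probability of not being $h$-filling is at most

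$$e^{C\Lambda^2}\Big(\frac{C\log(2w)}{sw}\Big)^s.\tag{A.4}$$

*General multiplicities.* For $i\ge0$, let $s_i$ be the number of indices with $2^i\le w_j<2^{i+1}$. At most $C\Lambda$ of these classes are non-empty, and the products below range over those classes.

If the tuple is not $h$-filling, then no class is $h$-filling with the common multiplicity $2^i$. The classes are independent, so (A.4) bounds the probability by

$$e^{C\Lambda^3}\prod_i\Big(\frac{C(i+1)}{2^is_i}\Big)^{s_i}.$$

The numbers $p_i=1/((i+1)(i+2))$ have sum at most one. By concavity of the logarithm, $\prod_is_i^{-s_i}\le s^{-s}\prod_ip_i^{-s_i}$. The lemma follows because $(i+2)^32^{-i}\le Cw_j^{-1/2}$ for every index $j$ in class $i$. □

**Proof of Proposition 3.3.** For $k<d$ the bound is trivial when $C$ is large. For $k\ge d$ we discard a null set and assume that $v_1,\dots,v_k$ span $\mathbb R^d$. For $G\subseteq[k]$, put

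$$\Sigma_G=\Big\{\sum_{j\in G}\Big(z_j-\frac{w_j}2\Big)v_j:\ z_j\in\{0,\dots,w_j\}\Big\},\qquad Z_G=\sum_{j\in G}\Big[-\frac{w_j}2,\frac{w_j}2\Big]v_j ,$$

and let $Z=Z_{[k]}$. Let $\Omega=\{\lambda\in\mathbb R^d_{\ge0}:\ \sum_i\lambda_i=1\}$. By the minimax theorem,

$$\rho:=\max_{p\in Z}\min_ip_i=\min_{\lambda\in\Omega}\ \frac12\sum_jw_j|\lambda\cdot v_j| .$$

Fix a maximizer $p^*$ and a minimizer $\lambda$. Then $p^*\ge\rho\mathbf 1$, and $|\lambda\cdot p|\le\rho$ for all $p\in Z$.

We will use the following rounding property:

$$\text{for every }p\in Z_G\text{ there is }q\text{ with }\quad p+q\in\Sigma_G,\quad\|q\|\le d,\quad\lambda\cdot q\ge0.\tag{A.5}$$

To see this, take a vertex of the polytope of real vectors $z$, with $0\le z_j\le w_j$, that represent $p$. It has at most $d$ fractional coordinates. Round each of them up or down according to the sign of $\lambda\cdot v_j$.

Now assume that the tuple is $w$-obstructed, and recall that $h=1/(kK)$.

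*Step 1: the vectors lie close to a hyperplane.* We claim that $\rho<d+2$. Otherwise, (A.5) applied to $p^*$ gives an integer vector $z$ whose sum is at least $2\cdot\mathbf 1$. Changing one coordinate of $z$ by one gives a second vector, whose sum is at least $\mathbf 1$. This contradicts Definition 3.1.

*Step 2: a partition into light groups.* Let $\|\cdot\|_Z$ be the norm with unit ball $Z$. The dual norm of a linear form $f$ is $\frac12\sum_jw_j|f(v_j)|$. By Auerbach's lemma, there are forms $f_1,\dots,f_d$ of dual norm one with $\|x\|_Z\le\sum_i|f_i(x)|$ for all $x$. Hence the numbers $\beta_j=\|w_jv_j/2\|_Z$ have sum at most $d$.

Call $j$ *heavy* if $\beta_j>1/16$. There are at most $16d$ heavy indices. Divide the other indices greedily into at most $16d+1$ non-empty groups $G$, each with $\sum_{j\in G}\beta_j\le1/8$. Every group satisfies

$$Z_G\subseteq\tfrac18Z,\qquad Z_{[k]\setminus G}\supseteq\tfrac78Z .$$

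The second inclusion follows from the first by subtracting support functions.

*Step 3: the subset sums leave holes.* Define $\psi:\mathbb R^d\to\mathbb R^m$ by $\psi(x)=\frac12(x_1-x_d,\dots,x_m-x_d)$. Then

$$\|\psi(x)\|\le\|x\|,\qquad x\ge\big(\lambda\cdot x-4\|\psi(x)\|\big)\mathbf 1 .$$

We claim that if $\rho\ge26h$, then there is no group $G$ for which the vectors $\psi(v_j)$, $j\in G$, are $h$-filling.

Suppose, on the contrary, that $\psi(\Sigma_G)+hQ\supseteq a+RQ$ for some $a$. Choose $\sigma_0\in\Sigma_G$ with $\|\psi(\sigma_0)-a\|\le h$. The point $\frac34p^*-\sigma_0$ lies in $\frac78Z\subseteq Z_{[k]\setminus G}$. By (A.5), there is

$$\sigma_1=\tfrac34p^*-\sigma_0+q\ \in\Sigma_{[k]\setminus G},\qquad\|q\|\le d,\quad\lambda\cdot q\ge0 .$$

The two points $\psi(\sigma_0-q)\pm2h\mathbf 1$ lie in $a+RQ$ and are $4h$ apart. So there are two distinct elements $\sigma\in\Sigma_G$ for which $x=\sigma-\sigma_0+q$ satisfies $\|\psi(x)\|\le3h$. For both of them $\lambda\cdot x\ge-\rho/4$, because $\sigma,\sigma_0\in\frac18Z$. Consequently,

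$$\sigma_1+\sigma=\tfrac34p^*+x\ \ge\ \big(\tfrac12\rho-12h\big)\mathbf 1\ \ge\ h\mathbf 1$$

for two distinct elements of $\Sigma_{[k]}$. This contradicts Definition 3.1 and proves the claim.

*Step 4: the volume.* Fix a subset of $\Omega$ with at most $(2kK)^C$ points that is $h^2$-dense in the $\ell_1$ norm. Some point $\lambda'$ of this subset satisfies

$$\sum_jw_j|\lambda'\cdot v_j|\le2\rho+h .$$

For each fixed $\lambda'$, we use the coordinates $\psi(v_j)\in Q$ and $r_j=\lambda'\cdot v_j$. For each $j$, this linear change of variables has determinant $\pm2^{-m}$. Moreover,

$$\operatorname{vol}\Big\{r\in\mathbb R^k:\ \sum_jw_j|r_j|\le\tau\Big\}=\frac{(2\tau)^k}{k!\prod_jw_j}.\tag{A.6}$$

If $\rho<26h$, we apply (A.6) with $\tau=53h=53/(kK)$ and leave the $\psi(v_j)$ unrestricted. The resulting volume is at most

$$(C/k^2)^kK^{-k}\prod_jw_j^{-1}\le(C/k^2)^k\prod_jw_j^{-3/2}.$$

If $\rho\ge26h$, Step 1 allows us to apply (A.6) with $\tau=2d+5$. The coordinates $r_j$ then contribute at most $(C/k)^k\prod_jw_j^{-1}$. There are at most $(16d+2)^k$ choices of the heavy indices and the groups. For each choice, Step 3 and Lemma A.3 confine the tuple of the $\psi(v_j)$ to a set of volume at most

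$$e^{C\log^3(2kK)}\prod_G\bigg[\Big(\frac C{|G|}\Big)^{|G|}\prod_{j\in G}w_j^{-1/2}\bigg]\ \le\ e^{C\log^3(2kK)}\Big(\frac Ck\Big)^k\prod_{j=1}^kw_j^{-1/2}.$$

Here we used $(k/|G|)^{|G|}\le e^k$ for each of the boundedly many groups. The heavy indices cost a factor of at most $(2kK)^C$, which is absorbed in the exponential.

Multiplying the two volumes, and summing over the choices of $\lambda'$ and of the partition, proves the proposition. □
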